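# INTERDICTION WITHIN A FIXED BUDGET: AN APPROXIMATION SCHEME FOR SUPPLY NETWORKS WITH AN EXCLUDED MINOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interdictor has K sorties with which to reduce the maximum flow through a network. Approximation schemes are known for planar networks with one source and one sink. We give a scheme for planar networks with any number of sources and sinks and, more generally, for all directed or undirected networks that exclude a fixed minor. The scheme is randomized and never exceeds the budget. With probability at least 2/3 it leaves a flow within a factor 1 + ε of the minimum. For fixed ε its running time is quasi-polynomial in the size of the network and in the integer K. Capacities may be arbitrary nonnegative rationals.

---

McMasters and Mustin [8] asked how a limited budget should be spread over the arcs of a supply network so as to minimize its maximum flow. In their model the capacity of arc (i, j) can be lowered from $u_{ij}$ as far as $l_{ij}$, at a cost $C_{ij}$ per unit. Their exact algorithm enumerates routes in the topological dual. It needs an undirected planar network with one source and one sink on a common face, and it may examine exponentially many routes.

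The problem is weakly NP-hard on planar networks and strongly NP-hard in general [9, 14]. Phillips [9] gave a fully polynomial approximation scheme for planar networks with one source and one sink. Zenklusen [15] extended the dual method to directed arcs and to attacks on nodes. Drange, Fomin, Golovach and Sagunov [6] treated bounded genus, with unit removal costs and polynomially bounded capacities.

A planar network with many depots and many consumers is outside the reach of these methods, because joining them to a common source and sink can make the genus unbounded. Zenklusen left the complexity of this case open and showed that it contains the planar densest k-subgraph problem. To our knowledge, the only guarantees available for it are those for general networks. Chestnut and Zenklusen [5] obtain the ratio 2(n − 1) on undirected networks with n nodes. Burch et al. [4] return either a (1 + 1/ε)-approximation or a plan that may overspend by a factor 1 + ε. The scheme of Fox, Klein and Mozes [7] for the related planar bisection problem also relaxes its side constraint. We obtain the ratio 1 + ε with no overspending.

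The network has a source s and a sink t, and each arc may be directed or undirected. If x sorties attack arc e, its capacity becomes $g_e(x)$, where $g_e$ is a given nonincreasing, nonnegative, rational-valued function on {0, …, K}. A *plan* assigns integers $x_e\ge0$ with $\sum x_e\le K$. Let OPT be the least maximum flow left by a plan.

This includes all-or-nothing removal. It also includes the model of [8] with integer data, on taking $g_{ij}(x)=\max(l_{ij},\,u_{ij}-x/C_{ij})$: as noted there, the best allocation on any fixed cut is integral.

**THEOREM 1.** *Let h ≥ 4 and K ≥ 1 be integers, and let 0 < ε ≤ 1. Suppose that the underlying graph, after deletion of s and t, has no complete minor of order h. Let N be K plus the number of nodes and arcs. There is a randomized algorithm that always returns a plan of at most K sorties and, with probability at least 2/3, leaves a maximum flow of at most (1 + ε)OPT. Its running time is*

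$$2^{(h\varepsilon^{-1}\log N)^{O(1)}}$$

*times a polynomial in the input length.*

Planar networks with any number of sources and sinks fall under h = 5. Supplies and demands become arcs at s and t, and these arcs may also be attacked.

## Two-Weight Network

We first pass to a budgeted minimum cut problem, whose close relation to interdiction is discussed in [5]. Delete loops, and replace each arc e by a path of K + 1 arcs numbered 0, …, K. Arc x of this path has *capacity* $f=g_e(x)$ and *cost* $c=x$. If e is undirected, both orientations receive these weights. Since h ≥ 4, subdivision creates no complete minor of order h.

Let G be the resulting simple graph on the set V of nodes other than s and t, and assume n = |V| ≥ 2. Discard arcs entering s or leaving t. By adding arcs with f = c = 0, we may assume that the arc set E consists of both orientations of every edge of G, together with sv and vt for every v ∈ V.

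A *cut* is a set X ⊆ V. It *cuts* the set ∂X of arcs from X ∪ {s} to (V∖X) ∪ {t}. For any arc weights w, write w(X) for w(∂X). A cut *avoids* a set of arcs if it cuts none of them.

A cut that separates the tail of an original arc from its head cuts some arc of the corresponding path, and that arc specifies an attack. Conversely, the interior nodes can be placed so that exactly one chosen arc of the path is cut. Hence

$$\mathrm{OPT}=\min\{f(X):c(X)\le K\},$$

and every cut with c(X) ≤ K yields a plan leaving flow at most f(X).

From now on let 0 < ε ≤ 1/40 and τ = 1 + 19ε. Call a cut *acceptable* if c(X) ≤ K and f(X) ≤ 1 + 34ε. Call a quantity *moderate* if it is at most $(h\varepsilon^{-1}\log n)^{O(1)}$, with an absolute constant in the exponent.

**THEOREM 2.** *Let G have no complete minor of order h, let f ≥ 0 be rational, and let c ≥ 0 be integral. Suppose some cut S has c(S) ≤ K and f(S) ≤ 1. Then the Arc-Locking algorithm below finds an acceptable cut with probability at least $(K+1)^{-\beta}$, where β is moderate. It runs in time polynomial in the input length, h and 1/ε.*

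The cut S is fixed throughout the analysis and is unknown to the algorithm.

## Preview of the Algorithm

The algorithm keeps a set F of *locked* arcs, which it hopes S avoids. It solves the relaxation

$$\Lambda(F)=\min\{\mathbb E\,c(X):\ \mathbb E f(X)\le\tau\},\tag{1}$$

where the minimum is over probability distributions on cuts avoiding F. This is the usual linear program for a minimum cut with one added constraint, as in [4]. The level sets of a solution give an optimal distribution on at most n + 1 cuts.

Each round locks further arcs at random. Either the bound (1) rises appreciably, or two cuts of the relaxation can be spliced into an acceptable one. Splicing introduces errors in cost. These are paid for by leaving slightly more capacity than S does, which saves sorties. The patching of two Lagrangian solutions is familiar from budgeted matching [3]. For cuts, the locks are what make it possible.

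**LEMMA 1.** *There are polynomial-time randomized locking and splicing procedures with the following property. Let r ≥ 0 be arc weights with r(S) ≤ 1. Given f and r, the locking procedure returns L ⊆ E. With probability at least $2^{-\beta'}$, where β′ is moderate, both of the following hold.*

*(a) S avoids L.*

*(b) Let $T_1,T_2$ be any cuts avoiding L such that*

$$f(T_1)+r(T_1)/\varepsilon\le\tau+\varepsilon,\qquad f(T_2)-r(T_2)/\varepsilon\ge\tau-2\varepsilon.\tag{2}$$

*Then the splicing procedure produces a list of cuts which, with probability at least 1/2, contains an X with*

$$\tau-4\varepsilon\le f(X)\le\tau+15\varepsilon,\qquad r(X)\le15\varepsilon.\tag{3}$$

We first derive the theorems from Lemma 1 and then prove the lemma.

## Arc-Locking Algorithm

1. Set F = ∅.

2. Solve (1). If a cut in the support is acceptable, return it. Otherwise let μ ≥ 0 be an optimal multiplier, so that Λ(F) = π − μτ, where π is the minimum of c + μf over cuts avoiding F.

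3. Find a maximum flow φ with capacities c + μf outside F and infinite capacities on F. Put

$$r_e=\frac{\max(0,\;c_e+\mu f_e-\varphi_e)+\varphi_{\bar e}}{\mu}.$$

Here $\bar e$ is the reverse of e, and $\varphi_{\bar e}=0$ for arcs at s or t.

4. Run the locking procedure and add L to F.

5. Solve (1) again. From the support choose $T_1$ minimizing f + r/ε and $T_2$ maximizing f − r/ε. Splice them, and return an acceptable cut if one is listed. Otherwise go to step 2.

The run is abandoned if (1) is infeasible, if step 3 is reached with μ = 0, or after $\lceil2\varepsilon^{-2}\ln(K+1)\rceil+1$ rounds.

PROOF OF THEOREM 2: Consider a round at whose start S avoids F. Then 0 ≤ Λ(F) ≤ K, so the gap Γ = K + 1 − Λ(F) lies in [1, K + 1].

Every cut in the support minimizes c + μf, and one of them has f ≤ τ. If step 2 returns nothing, this cut costs at least K + 1. Hence π ≥ K + 1 and

$$\mu\tau=\pi-\Lambda(F)\ge\Gamma>0.\tag{4}$$

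The net flow across every cut is π. Therefore

$$c(X)+\mu f(X)\le\pi+\mu r(X)\quad\text{for every cut }X,\tag{5}$$

with equality when X avoids F. Apply the equality to S. Since c(S) < π, we get r(S) ≤ 1, so Lemma 1 applies. Since r(S) ≥ 0, we also get π ≤ K + μ. Thus every cut, whether or not it avoids F, satisfies

$$c(X)\le K+\mu\,[\,1+r(X)-f(X)\,].\tag{6}$$

As τ − 4ε = 1 + 15ε, any cut satisfying (3) is acceptable.

Suppose that the locking succeeds, and put F′ = F ∪ L. Taking expectations in the equality case of (5), under the distribution found in step 5, gives

$$\Lambda(F')-\Lambda(F)=\mu\,[\,\mathbb E r+(\tau-\mathbb E f)\,].$$

Both terms in the bracket are nonnegative. If their sum is at least ε², then by (4) the gap shrinks by a factor of at most 1 − ε²/2. Otherwise $\mathbb E r<\varepsilon^2$ and $\tau-\varepsilon^2<\mathbb E f\le\tau$. Then $T_1$ and $T_2$ satisfy (2), and step 5 finds an acceptable cut with probability at least 1/2.

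While every locking succeeds, Γ ≥ 1, so the first alternative occurs at most $2\varepsilon^{-2}\ln(K+1)$ times. Multiplying the conditional success probabilities of the rounds proves the theorem. ∎

## Allocation of Effort

PROOF OF THEOREM 1: One minimum cut computation finds the cheapest cut with f = 0, if there is one. This settles the case OPT = 0.

Otherwise OPT lies between the least positive capacity and the total capacity. Try a geometric sequence of values θ with ratio 1 + ε covering this range. One of them satisfies OPT ≤ θ ≤ (1 + ε)OPT. For each θ, run the Arc-Locking algorithm $\lceil2(K+1)^\beta\rceil$ times with capacities f/θ. Return the plan of the best cut found, or the empty plan if none is found.

The budget is always respected. With probability at least $1-e^{-2}$ the flow is at most (1 + ε)(1 + 34ε)OPT ≤ (1 + 36ε)OPT. Since n ≤ N², replacing ε by ε/40 gives the theorem. ∎

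EXAMPLE: Take 200 isolated nodes v, with (f, c) = (0.01, 0) on sv and (f, c) = (0, 1) on vt. Let K = 100 and ε = 0.01. Then μ = 100 and r = 0. The relaxation may mix the plan that destroys every line with the plan that destroys none, and neither is acceptable. Inequality (6) reads c(X) ≤ 200 − 100f(X), so every splice of capacity between 1 and 1.34 is acceptable.

## A Decomposition Algorithm

We turn to the proof of Lemma 1. Put w = f + r + 1/|E|, so that w(S) ≤ 3. Fix the parameters

$$d=\lceil\log_{4/3}n\rceil+1,\quad R=\lceil48d/\varepsilon\rceil,\quad\gamma=\frac1{24d},\quad D=3R\lceil2\gamma^{-1}\ln 2n\rceil,$$

$$p=4h^2D,\qquad k=dp+1,\qquad\Delta=\frac{\varepsilon}{10d},\qquad\delta=\frac{\Delta}{2dk^2}.$$

These numbers and their reciprocals are all moderate.

Suppose for the moment that positive numbers $q_e$ are given. Let arc e have *length* $q_e/w_e$. Let vol(v) be the sum of $q_e$ over the arcs at v, and extend vol additively to sets of nodes. For a nonempty U ⊆ V, put

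$$\rho=\frac{\operatorname{vol}(U)}{\delta},\qquad\omega(v)=\frac{\operatorname{vol}(v)}{\operatorname{vol}(U)}+\frac1{|U|}\quad(v\in U).$$

A *link* is a path of G that is either a single edge or has length at most ρ in one of its two directions. Subpaths of links are links. The *link distance in W* between two nodes is the least number of links of G[W] that must be joined end to end to connect them.

The next lemma adapts the separator argument of Plotkin, Rao and Smith [10], which builds on [1]. Separators made of directed paths, and layers of alternating direction, are ideas of Thorup [13].

**LEMMA 2.** *In polynomial time U can be partitioned into Z, A and W so that:*

*(i) Z is the union of the node sets of at most p directed paths, each of length at most ρ;*

*(ii) |A|, |W| ≤ 2|U|/3;*

*(iii) the nodes of W within link distance 3R of A in U∖Z have total ω-weight at most 2γ.*

PROOF: Maintain a partition of U into A, W and connected, pairwise adjacent sets $Z_1,\dots,Z_j$. The excluded minor forces j < h. Start with W = U. While |W| > 2|U|/3, perform the first applicable step below.

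1. If G[W] is disconnected, move its smallest component to A.

2. If some $Z_i$ has no neighbor in W, move it to A.

3. If W has link diameter at most 2D, choose v ∈ W. Join v to a neighbor of each $Z_i$ by at most 2D links in W. Remove v and these links from W to form $Z_{j+1}$.

4. Otherwise two balls of link radius D in W are disjoint, and one of them has at most |W|/2 nodes. Let $B_0,B_1,\dots$ be the balls with its center and radii 0, 3R, 6R, …, D. Their ω-weights lie in [1/n, 2]. By the choice of D, some i has $\omega(B_{i+1})\le(1+\gamma)\omega(B_i)$. Move $B_i$ to A.

Let Z be the union of the final sets $Z_i$. Count a single-edge link as two one-node paths. Each $Z_i$ is then a union of at most 4hD directed paths of length at most ρ, which proves (i). The last step moves at most half of W to A, and before it |W| > 2|U|/3. This proves (ii).

For (iii), consider a walk of at most 3R links in U∖Z from A to a node v of the final W. Let a be its last node in A. Nodes moved in steps 1 and 2 have no neighbor in the final W, so a was moved in step 4, as part of a ball $B_i$. The walk from a onward lay in the set W of that time, so $v\in B_{i+1}\setminus B_i$. The moved balls are disjoint, so these rings have total weight at most γω(U) = 2γ. ∎

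Write Z(U) = Z and U′ = U∖Z. Let $N_j$ be the set of nodes within link distance j of A in U′. The *children* of U are $U_1=N_{3R}$ and $U_2=W$, which may overlap. By Lemma 2,

$$|U_1|,|U_2|\le\tfrac34|U|,\qquad\operatorname{vol}(U_1)+\operatorname{vol}(U_2)\le(1+2\gamma)\operatorname{vol}(U).\tag{7}$$

Apply this construction recursively from V, omitting empty children. The result is a binary tree of *pieces* with at most d levels.

The *boundary* of a piece U consists of s, t and the sets Z of its proper ancestors. Let E(U) be the set of arcs that have at least one end in U and both ends in U or its boundary.

**LEMMA 3.** *In polynomial time one can sample such a tree so that, with probability at least 1/2,*

$$\sum_U w(\partial S\cap E(U))+\frac{\delta}{p}\,\chi\le54d.\tag{8}$$

*Here χ is the number of pairs (P, e) such that P is one of the paths forming a set Z(U) and e is an arc of P cut by S.*

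PROOF: We use multiplicative weights to convert a bound on length into a bound on congestion, as in [11]. For a given tree let

$$a_e=\#\{U:e\in E(U)\}+\frac{\delta}{p\,w_e}\,\#\{\text{paths containing }e\}.$$

Then $a_e\le\Omega:=2^d(|E|+1)$, which is polynomial in n. By Lemma 2(i) and (7), the tree built from q satisfies

$$\sum_e q_ea_e\le2\sum_U\operatorname{vol}(U)\le4d(1+2\gamma)^d\sum_e q_e\le5d\sum_e q_e.$$

Start with q = 1 and build Θ = ⌈Ω ln|E|⌉ trees, multiplying each $q_e$ by $1+a_e/\Omega$ after each tree. At the end $\sum q_e\le|E|\exp(5d\Theta/\Omega)$. On the other hand $q_e\ge2^{\Theta\bar a_e/\Omega}$, where $\bar a_e$ is the average of $a_e$ over the trees. Hence $\bar a_e\le9d$ for every e.

Choose one of the trees uniformly. The left side of (8) is $\sum_{e\in\partial S}w_ea_e$, whose mean is at most 27d. Markov's inequality completes the proof. ∎

## A Locking Algorithm

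Sample a tree by Lemma 3, and assume that (8) holds. Call a piece U *marked* if w(∂S ∩ E(U)) > δ, or if S cuts an arc on one of the paths of Z(U). A piece is *heavy* if it or one of its descendants is marked, and *light* otherwise. A *block* is a maximal subtree of light pieces.

By (8), both χ and the number of marked pieces are at most 54dp/δ. The number of heavy pieces is therefore moderate. Along any one of the paths, membership in S changes at most 2χ + 1 times. A moderate number of bits thus describes the heavy pieces and the sets S ∩ Z(U) for all heavy U. The procedure guesses these bits uniformly at random, and we assume that the guess is correct.

Three kinds of arcs are put in L.

1. For each heavy U and each v ∈ Z(U), lock sv if v ∈ S, and lock vt otherwise.

2. For each light U, lock all arcs on the paths of Z(U).

3. For each light U, lock the random paths described below.

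The cut S avoids the first two kinds. Any cut T avoiding them agrees with S on Z(U) for heavy U, and meets each path of a light piece in a final segment.

Fix a light piece U. Its boundary together with Z(U) consists of nodes whose sides are fixed (s, t and the sets Z of heavy ancestors) and at most dp locked paths. Each path supplies a *source chain*, its nonempty final segments, and a *sink chain*, its initial segments including ∅. The nodes fixed on the source side form the single member of one more source chain. The nodes fixed on the sink side, preceded by ∅, form one more sink chain. There are at most k chains of each type.

For every source chain $A_1\subset A_2\subset\cdots$ and every sink chain $\emptyset=B_0\subset B_1\subset\cdots$, call the following routine with H = E(U) and with I the full index set of the source chain. Its halving by minimum cuts resembles that of Reif [12].

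LOCK(H, I):

(a) If I is empty, return. Otherwise let i be a median of I.

(b) Find the largest j for which some node set $Y\supseteq A_i$, disjoint from $B_j$, is left by arcs of H of total w-weight at most 2δ. The value j = 0 always qualifies. Keep such a Y.

(c) If $B_{j+1}$ exists and is disjoint from $A_i$, then H with capacities w carries a flow of value more than 2δ from $A_i$ to $B_{j+1}$. Decompose it into paths, choose one with probability proportional to its flow, and lock it.

(d) Call LOCK on the arcs of H with both ends in Y and the indices of I below i. Call LOCK on the arcs of H with both ends outside Y and the indices of I above i.

The path chosen in (c) meets ∂S with probability at most w(∂S ∩ H)/(2δ). This is at most 1/2 because U is light. The recursion has at most d levels, and calls on the same level have disjoint sets H. By (8), the sum of these probabilities over all pieces, pairs of chains and calls is at most $27d^2k^2/\delta$.

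The calls do not depend on the sampled paths, and the paths are sampled independently. Since $1-x\ge4^{-x}$ on [0, 1/2], S avoids all of them with probability at least $4^{-27d^2k^2/\delta}$. Hence, with probability at least $2^{-\beta'}$ for a moderate β′, (8) holds, the guess is correct, and S avoids L. We prove Lemma 1(b) on this event.

Given a cut T and a set Y ⊆ U, let $\partial_UY$ be the set of arcs of E(U) that are cut when U is divided according to Y and its boundary is divided according to T.

**LEMMA 4.** *If T avoids L and U is light, there is a set $Y^\circ\subseteq U$ that agrees with T on Z(U) and has $w(\partial_UY^\circ)\le\Delta$.*

PROOF: Fix a pair of chains, with members $A_{i'}$ on the source side of T and $B_{j'}$ on its sink side. We claim that, for any call LOCK(H, I) with i′ ∈ I, all paths of H from $A_{i'}$ to $B_{j'}$ can be destroyed by deleting weight at most 2δ per level of recursion. Delete the arcs of H that leave Y.

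If i′ < i, then $A_{i'}\subseteq Y$. All surviving paths stay in Y, and induction applies to the first recursive call.

If i′ ≥ i, the source side of T contains $A_i$. If $B_{j+1}$ exists, the source side therefore meets it, either directly or at the end of the locked path. So j′ ≤ j, and $B_{j'}$ is disjoint from Y. No surviving path to $B_{j'}$ can visit Y. If i′ = i, no path survives. If i′ > i, induction applies to the second recursive call. This proves the claim.

Among the nodes of Z(U) and the boundary, those on the source side of T form a union of at most one member of each source chain. The same holds for the sink side and the sink chains. By the claim, deleting weight at most 2δdk² = Δ destroys every path of E(U) from the former nodes to the latter. Let $Y^\circ$ be the set of nodes of U still reachable from the former. Then $\partial_UY^\circ$ contains only deleted arcs. ∎

The best such $Y^\circ$ is found by one minimum cut computation.

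## A Splicing Algorithm

Let $T_1$ and $T_2$ avoid L and satisfy (2). The notation $\partial_U$ and Lemma 4 will be used with $T=T_2$.

**Seams.** Fix a piece U and an index i ∈ {0, …, R − 1}. In G[U′], consider the nodes at directed distance at most θ from $N_{3i+2}$, for θ uniform in [0, ρ). The arcs of G[U′] leaving this set have expected w-weight at most vol(U)/ρ = δ. Fix a θ for which the weight is at most δ, and call the set $P_1$. Apply the same argument to distances *to* $N_{3i}$, and let $P_2$ be the complement in U′ of the set obtained. Then

$$N_{3i+2}\subseteq P_1\subseteq N_{3i+3},\qquad N_{3i}\subseteq U'\setminus P_2\subseteq N_{3i+1}.$$

In particular $P_j\subseteq U_j$ and $P_1\cup P_2=U'$. The arcs of G[U′] that leave $P_1$ or leave $P_2$ are the *seam arcs*. Their total w-weight is at most 2δ.

Consider an arc of E(U) with an end in U′. Its ends in U′ lie together in $P_1$ or together in $P_2$, because an end outside $P_2$ puts both in $N_{3i+2}$. Call the arc *unambiguous* if these ends all lie in $P_1\setminus P_2$ or all lie in $P_2\setminus P_1$. An ambiguous arc has its nearer end at link distance between 3i and 3i + 3 from A. Each arc is therefore ambiguous for at most two values of i.

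Following Baker's shifting method [2], choose i uniformly and independently for every piece.

**Owners.** Send each arc down from the root. If it has no end in U′ when it reaches U, it stops, and U is an *owner* of it. Otherwise it passes to each child $U_j$ for which its ends in U′ lie in $P_j$. It then belongs to $E(U_j)$. An arc that reaches a piece has an owner in the subtree of that piece.

An arc is *clean* if it is never ambiguous on the way down, and *dirty* otherwise. Let $\nu_e\ge1$ be the number of owners of e. A clean arc has exactly one. An arc is dirty with probability at most 2d/R, and $\mathbb E\nu_e\le(1+2/R)^d\le1+4d/R$. Hence

$$\mathbb E[\nu_e\mathbf 1_{e\text{ dirty}}]\le6d/R\le\varepsilon/8.$$

By (2), $(f+r)(T_1)\le2$, $r(T_1)\le2\varepsilon$ and $r(T_2)\le\varepsilon f(T_2)$. By Markov's inequality, with probability at least 1/2 we have both

$$\sum_{e\in\partial T_1\text{ dirty}}(f_e+r_e)\le\varepsilon,\qquad\sum_{e\in\partial T_2\text{ dirty}}\nu_e(f_e+r_e)\le\varepsilon f(T_2).\tag{9}$$

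Assume (9). We shall use two facts about owners.

- An arc with a heavy owner is cut by all of S, $T_1$, $T_2$ or by none of them, since the sides of both its ends are fixed.
- The arcs of $\partial T_2$ owned by a light piece have w-weight at most Δ, since they lie in the set $\partial_UY^\circ$ of Lemma 4.

**The list of cuts.** Order the pieces by preorder, and let J be an interval of this order, possibly empty. A piece is *full* if its subtree lies in J, *void* if its subtree misses J, and *split* otherwise. The subtree of a split piece contains an end of J, so there are at most 2d split pieces. Define sets Y(U) ⊆ U recursively.

1. If U is full, $Y(U)=T_2\cap U$.

2. If U is void and all its proper ancestors are heavy, $Y(U)=T_1\cap U$. Here $T_1$ and $T_2$ agree on the boundary.

3. If U is any other void piece, it is light, and $Y(U)=Y^\circ$.

4. If U is split, then, with Y(∅) = ∅,

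$$Y(U)=(T_2\cap Z(U))\cup(Y(U_1)\cap P_1)\cup(Y(U_2)\cap P_2).$$

The procedure lists $X_J=Y(V)$ for every interval J. This takes polynomial time. Rule 4 has three properties.

(G1) An arc owned by U is cut exactly when $T_2$ cuts it.

(G2) An unambiguous arc passing to $U_j$ is cut exactly when it lies in $\partial_{U_j}Y(U_j)$.

(G3) An arc of $\partial_UY(U)$ with an end in U′ is a seam arc, or else, for some j, has its ends in U′ inside $P_j$ and lies in $\partial_{U_j}Y(U_j)$.

The first two are immediate. For (G3), suppose first that the tail is in U′. It then lies in some $Y(U_j)\cap P_j$. Unless the arc is a seam arc, its head is outside U′ or in $P_j\setminus Y(U_j)$, as required. If the tail is not in U′, the head lies in some $P_j$, and hence outside $Y(U_j)$.

Let Q(J) consist of

- the clean arcs of $\partial T_2$ owned by light pieces in J, and
- the clean arcs of $\partial T_1$ owned by heavy pieces or by pieces of blocks disjoint from J.

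**LEMMA 5.** *The set $\partial X_J$ contains Q(J). Apart from arcs of total w-weight at most ε, each of its other arcs is a dirty arc of $\partial T_1$, or a dirty arc of $\partial T_2$ with an owner in J.*

PROOF: Follow an arc of Q(J) from the root through split pieces, using (G2), until it reaches its owner or a piece that is not split. If the owner is light and in J, its status is decided by (G1) or rule 1, hence by $T_2$. If the owner is heavy, it is decided by $T_1$ or $T_2$, which agree on it. If the owner lies in a block disjoint from J, it is decided by rule 2. In each case the arc is cut.

Conversely, follow an arc of $\partial X_J$ down by (G3). Set it aside if it ends as a seam arc of a split piece, as an arc owned by a light split piece, or in a piece governed by rule 3. At most 4d pieces of the last kind are reached. The arcs set aside therefore weigh at most

$$4d\delta+2d\Delta+4d\Delta\le10d\Delta=\varepsilon.$$

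Three cases remain.

- The arc stops at a heavy split piece. It then lies in $\partial T_1$ and has a heavy owner.
- The arc reaches a full piece. It then lies in $\partial T_2$ and has an owner in J.
- The arc reaches a piece governed by rule 2. It then lies in $\partial T_1$ and has an owner that is heavy or belongs to a block disjoint from J.

In each case a clean arc is in Q(J), and a dirty arc is of one of the two stated kinds. ∎

**Choice of the interval.** Let $f_U$ be the f-weight of the clean arcs of $\partial T_2$ owned by U. Let $b_U$ be their r-weight plus the (f + r)-weight of the dirty arcs of $\partial T_2$ owned by U. Put σ = τ − 4ε, and note that σ ≤ 3/2. By (2) and (9),

$$\sum_Uf_U\ge(1-\varepsilon)f(T_2)\ge\sigma,\qquad\sum_Ub_U\le2\varepsilon f(T_2)\le3\varepsilon\sum_Uf_U.$$

The two facts about owners give $f_U\le f(S)\le1$ for heavy U, and $f_U\le\Delta\le\varepsilon$ for light U.

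Divide the preorder greedily into intervals on which the $f_U$ sum to between σ and σ + 1, leaving a remainder with sum below σ. If there are z such intervals, then z ≥ 1 and $\sum f_U\le z(\sigma+1)+\sigma\le4z$. One of them, say I, therefore has $\sum_{U\in I}b_U\le12\varepsilon$.

Now let J run through the initial segments of I. At the start $f(Q(\emptyset))\le f(T_1)\le\tau+\varepsilon$. At the end $f(Q(I))\ge\sum_{U\in I}f_U\ge\sigma$. Adding a light piece to J raises f(Q(J)) by at most ε, and adding a heavy piece does not change it. The first J with f(Q(J)) ≥ σ thus has f(Q(J)) ≤ τ + ε. For this J, Lemma 5 and (9) give

$$\tau-4\varepsilon\le f(X_J)\le(\tau+\varepsilon)+\varepsilon+\varepsilon+12\varepsilon=\tau+15\varepsilon,$$

$$r(X_J)\le r(T_1)+\sum_{U\in J}b_U+\varepsilon\le15\varepsilon.$$

This is (3). Lemma 1 is proved, and with it Theorems 1 and 2. ∎

## Modifications when K is Large

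Suppose that the costs and the budget are arbitrary positive rationals, in the linear or the all-or-nothing model. Let the network have m arcs, and let 1/η be a positive integer. Measure effort in units of ηK/m. Rounding each allocation of an optimal plan up to a whole unit uses at most m/η + m units and does not increase the flow.

Under the same excluded-minor assumption, Theorem 1 then gives flow at most (1 + ε)OPT at cost at most (1 + η)K. In the time bound, K is replaced by m/η + m. For fixed h and ε, the relative overspend can therefore be made inverse quasi-polynomial in quasi-polynomial time, whatever the size of the numbers.

## Comments

Theorem 1 gives a quasi-polynomial approximation scheme in the usual sense whenever h is fixed and K is at most quasi-polynomial in the size of the network. The condition on K always holds in the problem of the K most vital arcs. The excluded minor is used only to bound the number of sets $Z_i$ in Lemma 2, and no embedding is required.

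The exponents are large, and the method is not proposed for practical use. For planar networks with one source and one sink, the scheme of [9] is much faster. We have not obtained polynomial running time, nor a quasi-polynomial bound for exact budgets written in binary.

## Extensions

Theorem 2 also applies with capacity and cost interchanged. In the model of [8], suppose that the $l_{ij}$ and $u_{ij}$ are integers, and that the flow must be brought down to an attainable integer target Φ ≥ 1.

Replace each arc by a path with one arc for each integer capacity x from $l_{ij}$ to $\max(l_{ij},\min(u_{ij},\Phi))$, with c = x and $f=C_{ij}(u_{ij}-x)$. If there is only one such x, use it twice. On a fixed cut, the cheapest way to meet the target lowers capacities in increasing order of $C_{ij}$ and leaves them integral, so nothing is lost.

The proof of Theorem 1 now applies with budget Φ. Under the same excluded-minor assumption, it yields with probability at least 2/3 a plan that leaves flow at most Φ and uses at most 1 + ε times the least possible effort. The $C_{ij}$ may be arbitrary positive rationals, and Φ replaces K in the running time.
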